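# A Short Proof of the Semi-Local Convergence of an Ostrowski-Type Method under Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Argyros, Joshi, Regmi and George stated a semi-local convergence theorem for an Ostrowski-type method in Banach spaces. It assumes Lipschitz conditions on the derivative and the divided difference, bounds on two scalar sequences, and a growth condition on the derivative. The growth condition fails at the starting point, so the printed theorem is vacuous. After correcting some misprints, we obtain its full conclusion by one short induction that needs the growth condition at a single nearby point only. The induction compares consecutive Newton substeps directly and uses no recurrent functions. A separate argument shows that the growth condition can be deleted from the corrected theorem.

**Keywords:** Ostrowski-type method; Banach space; majorizing sequence; semi-local convergence

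## 1. Introduction

Let $E$ and $E_1$ be non-zero Banach spaces, and let $F:D\subset E\to E_1$ be Fréchet differentiable. The problem is to approximate a solution $x_*$ of

$$F(x)=0. \tag{1}$$

Given $x_0\in D$ and a divided difference $[\cdot,\cdot;F]:D\times D\to\mathcal L(E,E_1)$, the Ostrowski-type method of [1,2] computes

$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=y_k-A_kF(y_k), \tag{2}$$

where $A_k=2[y_k,x_k;F]^{-1}-F'(x_k)^{-1}$.

The local order of such methods is studied in [2], and two of them are compared in [3]. Semi-local results for two-step Newton methods appear in [4,5]. The closest work is that of Argyros, Argyros, Joshi, Regmi and George [1]. Their Theorem 1 asserts that method (2) is well defined, stays in a ball about $x_0$, and converges to a solution, with errors bounded by a scalar sequence. We know of no other proof of that theorem.

One of its hypotheses is that

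$$\|F'(x_0)^{-1}F'(w)\|\le L_4\|w-x_0\| \tag{3}$$

on a set containing $x_0$. At $w=x_0$ this says $1\le 0$. The printed theorem is therefore true vacuously, and a useful proof has to work under weaker hypotheses.

Condition (3) enters [1] because $F(x_{k+1})$ is expanded about $x_k$, which leaves the term $F'(x_k)(x_{k+1}-y_k)$ to be bounded. We do not estimate $F(x_{k+1})$ in the main proof. Instead, we note that $y_k$ is an approximate zero, so a Newton step from $x_{k+1}$ must land close to $y_k$. One inequality, applied twice at $y_k$, then closes the induction. No upper bound on $F'$ is used, and neither are the recurrent functions, auxiliary polynomials and case distinctions of [1, Section 2].

We keep the other hypotheses of [1], with the misprints corrected as listed in Remark 2. Theorem 1 and Corollary 1 give the full conclusion when (3) holds at just one point of a specified ball about $x_0$. Proposition 1, which is not needed to recover the theorem of [1], removes (3) altogether.

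Several ingredients are borrowed. The majorant principle is that of Kantorovich and Ortega [6,7]. The normalization $F'(x_0)=I$ and the use of the Newton map follow Ferreira and Svaiter [8], who apply inequality (8) below at an exact zero in their Proposition 9. The scalar sequences and the splitting of $A_k$ come from [1]. The ratio of a true step to its majorant, which we track in Proposition 1, also appears in [5, Lemma 4.4].

Section 2 treats the scalar sequences and Section 3 the convergence of (2). Section 4 gives an example, and Section 5 concludes.

## 2. Majorizing Sequences

**Definition 1.** *A real sequence $\{t_k\}$ majorizes $\{x_k\}\subset E$ if $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ for all $k\ge0$.*

Fix $\eta,L_4\ge0$ and $L,L_0,L_1,L_2,L_3>0$. Put $M=L/2$ and $K=L_2+L_3$. We abbreviate

$$a_k=s_k-t_k,\qquad b_k=t_{k+1}-s_k,$$

$$p_k=1-L_0t_k,\qquad r_k=1-L_0s_k,\qquad q_k=1-L_1(s_k+t_k).$$

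The sequences $\{t_k\}$ and $\{s_k\}$ of [1] are given by $t_0=0$, $s_0=\eta$ and

$$b_k=\frac{Ma_k^2}{r_k}+\frac{a_k^3}{q_k}\left(\frac{\nu_kL_2}{p_k}+\frac{ML_3}{r_k}\right),\qquad
a_{k+1}=\frac{M(a_k+b_k)^2+\omega_kb_k}{p_{k+1}}. \tag{4}$$

Here $\nu_0=L_0/2$ and $\omega_0=1$, while $\nu_k=M$ and $\omega_k=L_4t_k$ for $k\ge1$. We also set

$$\mu_k=\min\{\nu_k,M\},\qquad \kappa_k=\frac1{q_k}\left(\frac{L_2}{p_k}+\frac{L_3}{r_k}\right).$$

**Lemma 1.** *Assume that*

$$s_k\le t_{k+1}<\frac1{L_0}\quad\text{and}\quad s_k+t_k<\frac1{L_1}\qquad\text{for all }k\ge0. \tag{5}$$

*Then $0\le t_k\le s_k\le t_{k+1}$, the two sequences have a common limit $s_*\le1/L_0$, and*

$$b_k\ge\mu_ka_k^2\left(\frac1{r_k}+\kappa_ka_k\right). \tag{6}$$

**Proof.** By (5), the denominators in (4) are positive and $b_k\ge0$. Induction gives $t_k\ge0$ and $a_k\ge0$. The interlaced sequence is thus monotone and bounded, and (6) is read off from (4). □

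**Remark 1.** Condition (5) is the hypothesis of [1, Lemma 1]. The theorem of [1] allows alternative conditions, called (A), whose only role in it is to supply (5). They cover two cases, according to whether

$$g_2(t)=Mt(1+t)(t^2+t-1)+t^2(1+t)^2\big(L_4+L_0t^2(1+t)\big)$$

is non-negative or non-positive throughout $(0,\frac{\sqrt5-1}2)$. Neither case occurs: $g_2(0)=0$ and $g_2'(0)=-M<0$, while $g_2$ is positive at the right endpoint. Nothing is lost, therefore, by assuming (5).

For applications, the following finite test can take the place of (A). Section 3 does not depend on it.

**Lemma 2.** *Let $T\ge\max\{\eta,t_1\}$ satisfy $P:=1-L_0T>0$ and $Q:=1-2L_1T>0$. Put*

$$\alpha=\frac{Ma_1}{P}\left(1+\frac{Ka_1}{Q}\right),\qquad \delta=\frac{M(1+\alpha)^2a_1+L_4T\alpha}{P}.$$

*If $\delta<1$ and $t_1+\frac{1+\alpha}{1-\delta}a_1\le T$, then (5) holds and $s_*\le T$.*

**Proof.** The assumptions give (5) for $k=0$, and also $a_1\ge0$. Suppose that $0\le a_k\le a_1$ and $t_k+\frac{1+\alpha}{1-\delta}a_k\le T$, as is the case for $k=1$. Then $s_k\le T$, so (4) gives $0\le b_k\le\alpha a_k$. Hence $t_{k+1}\le t_k+(1+\alpha)a_k\le T$, and (4) gives $0\le a_{k+1}\le\delta a_k$. These bounds yield (5) for $k$ and both suppositions for $k+1$. □

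## 3. Semi-Local Convergence

Write $U(x,\rho)$ and $U[x,\rho]$ for the open and closed balls. The conditions (H) are as follows.

**(H1)** $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

**(H2)** $\|F'(x_0)^{-1}(F'(w)-F'(x_0))\|\le L_0\|w-x_0\|$ for all $w\in D$.

**(H3)** For all $v,w\in D_0:=U(x_0,1/L_0)\cap D$,

$$\begin{aligned}
\|F'(x_0)^{-1}(F'(v)-F'(w))\|&\le L\|v-w\|,\\
\|F'(x_0)^{-1}([v,w;F]-F'(x_0))\|&\le L_1(\|v-x_0\|+\|w-x_0\|),\\
\|F'(x_0)^{-1}([v,w;F]-F'(w))\|&\le L_2\|v-w\|,\\
\|F'(x_0)^{-1}([v,w;F]-F'(v))\|&\le L_3\|v-w\|.
\end{aligned}$$

**(H4)** The sequences (4) satisfy (5).

**(H5)** $U[x_0,s_*]\subset D$.

These are the hypotheses of [1, Theorem 1] with (3) omitted.

**Theorem 1.** *Assume (H) and $(L_0+L_4)t_1\ge1$. Then the iterates $x_k,y_k$ of (2) are well defined, lie in $U[x_0,s_*]$, and converge to a solution $x_*\in U[x_0,s_*]$ of (1). For all $k\ge0$,*

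$$\|x_k-x_*\|\le s_*-t_k,\qquad \|y_k-x_*\|\le s_*-s_k. \tag{7}$$

**Proof.** Multiplying $F$ and its divided difference by $F'(x_0)^{-1}$ does not change the iterates, so we may assume $F'(x_0)=I$. By the Neumann series, an operator within distance $\varepsilon<1$ of $I$ has an inverse of norm at most $1/(1-\varepsilon)$. In particular, the Newton map $N(w)=w-F'(w)^{-1}F(w)$ is defined on $D_0$.

Each ball $U[x_0,t_k]$ lies in $D_0$. For $v,w$ in such a ball,

$$\|F(v)-F'(w)(v-N(w))\|\le M\|v-w\|^2, \tag{8}$$

because the vector on the left equals $\int_0^1\big(F'(w+\tau(v-w))-F'(w)\big)(v-w)\,d\tau$. If $w=x_0$, then (H2) allows $\mu_0$ in place of $M$.

We prove by induction that

$$\|x_k-x_0\|\le t_k,\qquad d_k:=\|y_k-x_k\|\le a_k. \tag{9}$$

For $k=0$ this is (H1). Assume (9) for some $k$, so that $\|y_k-x_0\|\le s_k$. The operators $X=F'(x_k)$, $Y=F'(y_k)$ and $B=[y_k,x_k;F]$ then have inverses of norm at most $1/p_k$, $1/r_k$ and $1/q_k$, respectively, and

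$$A_k-Y^{-1}=B^{-1}(X-B)X^{-1}+B^{-1}(Y-B)Y^{-1}.$$

This identity, and (8) with $(v,w)=(y_k,x_k)$, give

$$\|A_k-Y^{-1}\|\le\kappa_kd_k,\qquad \|F(y_k)\|\le\mu_kd_k^2. \tag{10}$$

By (6), it follows that

$$\|x_{k+1}-y_k\|\le b_k,\qquad \|x_{k+1}-x_0\|\le t_{k+1}. \tag{11}$$

Now apply (8) with $(v,w)=(y_k,x_{k+1})$. Since $N(x_{k+1})=y_{k+1}$,

$$p_{k+1}\|y_k-y_{k+1}\|\le\|F(y_k)\|+Mb_k^2\le M(a_k+b_k)^2.$$

Moreover $\omega_k\ge p_{k+1}$, because $\omega_0=1$ and $\omega_k\ge L_4t_1\ge p_1$ for $k\ge1$. Hence

$$d_{k+1}\le\frac{M(a_k+b_k)^2}{p_{k+1}}+b_k\le a_{k+1},$$

which completes the induction.

By (9) and (11), the convergent sequence $t_0,s_0,t_1,s_1,\dots$ majorizes $x_0,y_0,x_1,y_1,\dots$. The latter therefore converges to some $x_*\in U[x_0,s_*]$, and summing its steps gives (7). Finally, $\|F(y_k)\|\le Ma_k^2\to0$, so $F(x_*)=0$. □

**Corollary 1.** *If (H) holds and (3) holds at one point $w\in U[x_0,t_1]$, then the conclusions of Theorem 1 hold. In particular, Theorem 1 of [1] follows.*

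**Proof.** At that point, (H2) and (3) give

$$1=\|I\|\le\|F'(x_0)^{-1}F'(w)\|+L_0\|w-x_0\|\le(L_4+L_0)t_1.\qquad\square$$

**Remark 2.** We have corrected the following misprints in [1].

- The second substep is printed with $F(x_k)$. Formulas (37) and (56) of [1] use $F(y_k)$, as we do.
- The ball defining $D_0$ is printed with center $x_*$, which has not yet been constructed, instead of $x_0$.
- The error bound is printed as $t_n-s_*$ instead of $s_*-t_k$, and one denominator has $t+k$ for $t_k$.
- The printed recurrence has $a_k^2$ for $a_k^3$ in the $L_2$-term and, for $k\ge1$, in the $L_3$-term. The cubes are what estimate (38) of [1] produces.

The proofs in this section use the formula for $b_k$ only through (6). They therefore also apply to the printed exponents whenever all $a_k\le1$. For the printed exponents with larger steps, we claim only the printed theorem, which holds vacuously.

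The proof of Theorem 1 uses $\omega_k$ only through $\omega_k\ge p_{k+1}$. It thus also covers the natural repair of [1] in which the right side of (3) becomes $1+L_4\|w-x_0\|$ and $\omega_k=1+L_4t_k$.

The next result goes beyond [1]. It keeps the sequences (4), however small $L_4$ may be.

**Proposition 1.** *The conclusions of Theorem 1 hold under (H) alone, for every $L_4\ge0$.*

**Proof.** Keep the notation above. The assumption $(L_0+L_4)t_1\ge1$ was used only to bound $d_{k+1}$ for $k\ge1$. Put $\lambda=\min\{1,\sqrt{L_1/K}\}$. It suffices to carry the stronger bound $d_k\le\lambda a_k$ through the induction for $k\ge1$.

*The case $k=1$.* We already know that $d_1\le a_1$, so assume $\lambda^2=L_1/K$. Set

$$\ell=\min\{\mu_0,L_1\},\quad u=L_1\eta,\quad\sigma=\ell\eta,\quad\theta=\frac u{1-u},\quad f=\ell\eta^2,\quad e=(1+2\theta)f.$$

By (6) and (4), $b_0\ge f$ and $a_1\ge2f$. Since (5) gives $2L_1s_1\le2L_1s_*\le1$, we obtain $6u\sigma\le1-2u$. This implies

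$$\sigma(1+u)^2\le1-2u.$$

Indeed, for $0.27\le u\le1/2$ we have $(1+u)^2\le6u$. For $u\le0.27$, the left side is at most $u(1+u)^2<0.44$, while the right side is at least $0.46$.

Multiplying by $\sigma\le u$ and dividing by $(1-u)^2$ gives $\sigma^2(1+2\theta)^2\le\theta(1-\theta)$. As $\ell f=\sigma^2$, it follows that

$$\theta^2f+\ell e^2\le\theta f. \tag{12}$$

Taking $v=w$ in (H3) shows that $[w,w;F]=F'(w)$. Hence (H2) and (H3) give $\|F'(w)-I\|\le2\ell\|w-x_0\|$ on $D_0$, and so $\|F(y_0)\|\le f$. Also,

$$\|A_0-I\|=2\|[y_0,x_0;F]^{-1}-I\|\le2\theta,$$

so $h=x_1-y_0$ has norm at most $e$. Now

$$F(x_1)=(I-A_0)F(y_0)+\int_0^1\big(F'(y_0+\tau h)-I\big)h\,d\tau.$$

The arithmetic–geometric mean inequality and (12) yield

$$\|F(x_1)\|\le2\theta f+2\ell t_1e\le\lambda(f+\ell t_1^2)+\frac{\theta^2f+\ell e^2}{\lambda}\le\lambda\left(Mt_1^2+f+\frac{\theta f}{\lambda^2}\right).$$

Here $\theta/\lambda^2=K\eta/q_0\le\kappa_0\eta$. By (6), the right side is at most $\lambda(Mt_1^2+b_0)=\lambda p_1a_1$. Thus $d_1\le\lambda a_1$.

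*The induction step.* Let $k\ge1$ and assume (9) with $d_k\le\lambda a_k$, so that (10) and (11) hold. Put $z=N(y_k)$. By (10),

$$m:=\|z-y_k\|\le\frac{Md_k^2}{r_k},\qquad c:=\|z-x_{k+1}\|\le M\kappa_kd_k^3.$$

Then $m+c\le\lambda^2b_k$ by (6), and in particular $z\in U[x_0,t_{k+1}]$. Applying (8) with $(v,w)=(z,y_k)$ and with $(v,w)=(z,x_{k+1})$ gives

$$p_{k+1}\|z-y_{k+1}\|\le M(m^2+c^2)\le\lambda Mb_k^2.$$

Next, $q_k=1-2L_1s_k+L_1a_k\ge L_1a_k$ and $p_{k+1}\kappa_k\le K/q_k$. Hence

$$p_{k+1}c\le\lambda^3\frac K{L_1}Ma_k^2\le\lambda Ma_k^2.$$

Adding these bounds, we get $p_{k+1}d_{k+1}\le\lambda M(a_k^2+b_k^2)\le\lambda p_{k+1}a_{k+1}$. □

## 4. Numerical Experiments

The following example shows that our hypotheses can be met, even when $F''(x_0)$ does not exist.

**Example 1.** Let $E=E_1=D=\mathbb R$, $x_0=0$, and

$$F(x)=x+\tfrac12x|x|-\tfrac1{10},\qquad [v,w;F]=\int_0^1F'(w+\tau(v-w))\,d\tau.$$

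Since $F'(x)=1+|x|$, conditions (H1)–(H3) hold with $\eta=0.1$, $L_0=L=1$ and $L_1=L_2=L_3=1/2$. From (4), $t_1=191/1800$ and $a_1<0.0132$.

Take $T=1/8$ and any $L_4\in[0,9]$. In Lemma 2 we have $P=Q=7/8$, $\alpha<0.008$, $\delta<0.02$ and

$$t_1+\frac{1+\alpha}{1-\delta}a_1<0.12<T.$$

Thus (H) holds. Theorem 1 applies with $L_4=9$, since $10t_1>1$, and Proposition 1 applies to the whole range of $L_4$. The first iterates are $y_0=0.1$ and $x_1\approx0.095476$, and the solution is $x_*=\sqrt{1.2}-1\approx0.095445$.

## 5. Conclusions

Comparing $y_{k+1}$ directly with $y_k$ reduces the theorem of [1], corrected as in Remark 2, to one operator identity and two uses of the first-order Taylor estimate. The ball and the error bounds are unchanged. Conditions (H) alone suffice for the same conclusion, so the unsatisfiable hypothesis (3) can be discarded.

## References

1. Argyros, C.I.; Argyros, I.K.; Joshi, J.; Regmi, S.; George, S. On the semi-local convergence of an Ostrowski-type method for solving equations. *Symmetry* **2021**, *13*, 2281.
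2. Grau-Sánchez, M.; Grau, À.; Noguera, M. Ostrowski type methods for solving systems of nonlinear equations. *Appl. Math. Comput.* **2011**, *218*, 2377–2385.
3. Argyros, I.K.; George, S.; Argyros, C.I. A comparison between two Ostrowski-type fourth order methods for solving equations under the same set of conditions. *Adv. Nonlinear Var. Inequal.* **2022**, *25*, 59–68.
4. Magreñán Ruiz, Á.A.; Argyros, I.K. Two-step Newton methods. *J. Complex.* **2014**, *30*, 533–553.
5. Ling, Y.; Liang, J. Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces. *arXiv* **2018**, arXiv:1810.12533.
6. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*; Pergamon Press: Oxford, UK, 1982.
7. Ortega, J.M. The Newton–Kantorovich theorem. *Amer. Math. Monthly* **1968**, *75*, 658–660.
8. Ferreira, O.P.; Svaiter, B.F. Kantorovich's theorem on Newton's method. *arXiv* **2012**, arXiv:1209.5704.
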